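# A randomized inertial method that beats every deterministic method for variational inequalities with a Lipschitz convex potential on certain polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

We count the oracle calls needed to solve a variational inequality whose operator is the gradient, or a subgradient, of a 1-Lipschitz potential. A call returns the potential and the operator at any chosen point, and the error is measured by the potential. For every small $\varepsilon$ we construct a polytope in the Euclidean unit ball of dimension $O(\varepsilon^{-16/7})$ with the following properties, up to logarithmic factors. For convex potentials, the deterministic complexity at accuracy $\varepsilon$ is $\varepsilon^{-2}$, whereas the randomized complexity with success probability $3/4$ is $\varepsilon^{-12/7}$. For pseudoconvex potentials, whose gradients are pseudomonotone, both complexities are $\varepsilon^{-2}$. Thus randomization can give a polynomial saving in first-order convex optimization, and pseudomonotonicity can destroy that saving. The randomized method is inertial. It is obtained through the minimax theorem, and we do not bound its arithmetic cost.

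**MSC:** 90C25; 90C60; 65K15; 47H05

**Keywords:** Variational inequality problem; Inertial method; Randomized algorithm; Oracle complexity; Pseudomonotone mapping

## 1 Introduction

Let $H=\mathbb R^d$ carry the Euclidean inner product and norm, and let $\Omega\subset H$ be nonempty, compact and convex. Given $A:H\to H$, the variational inequality problem asks for $x^*\in\Omega$ with

$$\langle Ax^*,x-x^*\rangle\ge0,\qquad\forall x\in\Omega.\tag{1.1}$$

We study operators that have a potential, $A=\nabla f$, with $\|Ax\|\le1$. Such an operator is monotone exactly when $f$ is convex, and pseudomonotone exactly when $f$ is pseudoconvex [1]. In both cases the solutions of (1.1) are the minimizers of $f$ on $\Omega$. We also admit subgradients of nonsmooth convex functions. A point $x\in\Omega$ is an *$\varepsilon$-solution* if $f(x)\le\min_\Omega f+\varepsilon$.

The simplest method for this problem is the normalized projection method

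$$x_{j+1}=P_\Omega\big(x_j-\varepsilon Ax_j/\|Ax_j\|\big).\tag{1.2}$$

On a subset of the unit ball it finds an $\varepsilon$-solution in $O(\varepsilon^{-2})$ steps, for convex and pseudoconvex potentials alike [2, 3].

For Lipschitz operators, He [4] and Sun [5] introduced the projection and contraction method. Tian and Xu [6] combined it with an anchoring term and the inertial step

$$w_j=x_j+\theta_j(x_j-x_{j-1}),\tag{1.3}$$

and proved strong convergence for pseudomonotone operators. Their algorithm shares two features with (1.2). It is deterministic, and it uses generalized monotonicity to produce half-spaces that contain the solutions, so that pseudomonotonicity serves as well as monotonicity. This raises two questions about a given feasible set. Can the restriction to deterministic methods cost anything? Can pseudomonotone problems be harder than monotone ones?

For convex potentials on the classical feasible sets, randomization does not help. Nemirovsky and Yudin [2] proved this up to logarithms, and Braun, Guzmán and Pokutta [7] closed the logarithmic gaps for boxes and $\ell_p$ balls. In 2026, Bullins, Guzmán, Martínez-Rubio and Molina [8] bounded the complexity on a general feasible set through its sequential fat-shattering dimension and obtained faster rates on small sets such as the $\ell_1$ ball. In the $\ell_p/\ell_q$ settings, randomized methods again obey essentially the same lower bounds [9]. Related methods for monotone operators appear in [10].

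Randomization is known to help for finite sums [11] and for nonsmooth nonconvex problems [12]. We know of no earlier polynomial separation for a single Lipschitz convex function with an exact first-order oracle.

In this paper we answer both questions affirmatively for operators with a potential. Write $\mathcal C$ and $\mathcal P$ for the convex and pseudoconvex classes, and $N_{\det}$ and $N_{\rm ran}$ for deterministic and randomized complexity (Definitions 2.1 and 2.2).

**Theorem 1.1** *There are absolute constants $c,C>0$ such that, for every sufficiently small $\varepsilon>0$, some polytope $\Omega$ in the unit ball of $\mathbb R^d$, with $d\le C\varepsilon^{-16/7}$, has the following properties.*

*(a) For convex potentials and randomized methods,*
$$c\,\varepsilon^{-12/7}/\log(1/\varepsilon)\le N_{\rm ran}(\mathcal C,\Omega,\varepsilon)\le C\varepsilon^{-12/7}\log^7(1/\varepsilon).$$

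*(b) Each of $N_{\det}(\mathcal C,\Omega,\varepsilon)$, $N_{\det}(\mathcal P,\Omega,\varepsilon)$ and $N_{\rm ran}(\mathcal P,\Omega,\varepsilon)$ lies between $c\,\varepsilon^{-2}/\log(1/\varepsilon)$ and $C\varepsilon^{-2}$.*

The polytope is spanned by sums of random vectors along the branches of a binary tree. Against a deterministic method, an oracle can disclose the correct branch a few edges at a time. Our method instead makes its calls in a small number of batches, each drawn from one Gaussian distribution. Within a batch the oracle cannot control the order in which information appears. Inertia keeps the number of batches small.

Several ingredients are borrowed. Accelerated Gaussian smoothing is due to Duchi, Bartlett and Wainwright [13]. The number of batches, about $d^{1/3}\varepsilon^{-2/3}$, is the parallel depth found by Bubeck et al. [14], and nearby Gaussian distributions are compared in a similar way in [15]. Those results save parallel rounds but do not reduce the total number of calls below $\varepsilon^{-2}$. Our update resembles Lan's accelerated level method [16]. The passage through a prior distribution follows Yao's principle, as used in [17]. Lemma 3.1 is a ghost-sample argument in the spirit of [18], and Definition 2.3 is a batched form of the sequential covers of [19]. The new points are the polytope, its covering estimate, and a bound on the total number of calls in terms of batched covers.

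Section 2 contains definitions and the construction of the polytope. Section 3 presents the algorithm and proves the upper bound. Section 4 compares it with all other methods by proving the lower bounds.

## 2 Preliminaries

We use the following notation.

- $P_U$ is the orthogonal projection onto a subspace $U$.
- $\xi$ is a standard Gaussian vector.
- The *slope* of an affine function is its gradient.
- $c$ and $C$ are positive absolute constants whose values may change.

**Definition 2.1** The class $\mathcal C$ consists of the convex 1-Lipschitz functions $f:H\to\mathbb R$, each equipped with a fixed selection $Ax\in\partial f(x)$. The class $\mathcal P$ consists of the continuously differentiable 1-Lipschitz functions $f:H\to\mathbb R$, with $A=\nabla f$, that satisfy

$$f(y)<f(x)\implies\langle Ax,y-x\rangle<0.\tag{2.1}$$

Members of $\mathcal C$ also satisfy (2.1).

**Definition 2.2** A *call* at $x\in H$ returns $f(x)$ and $Ax$. A method knows $\Omega$ and may perform arbitrary computations between calls. For a class $\mathcal A$, let $N_{\det}(\mathcal A,\Omega,\varepsilon)$ be the least $N$ such that some deterministic method returns an $\varepsilon$-solution for every member of $\mathcal A$ after at most $N$ calls. Define $N_{\rm ran}(\mathcal A,\Omega,\varepsilon)$ in the same way for randomized methods that succeed on each member with probability at least $3/4$.

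**Definition 2.3** Consider arrays of vectors $g_{j,i}$ in the unit ball, with $j\le m$ and $i\le k$. Row $j$ is called *batch $j$*. A *predictor* is a rule that, for each $j$, outputs numbers $a_{j,1},\dots,a_{j,k}$ after seeing batches $1,\dots,j$. A family of predictors is a *$\rho$-cover* of $\Omega$ if, for every array and every $x\in\Omega$, some member satisfies

$$|a_{j,i}-\langle g_{j,i},x\rangle|\le\rho\qquad\text{for all }j,i.$$

Let $\Lambda_{m,k}(\Omega,\rho)$ be the binary logarithm of the least size of a $\rho$-cover.

**Lemma 2.4** ([20]) *If $\Gamma$ is $K$-Lipschitz, then each of the events $\pm(\Gamma(\xi)-\mathbb E\Gamma(\xi))>t$ has probability at most $e^{-t^2/(2K^2)}$. A $d\times d$ matrix of independent standard Gaussian entries has expected operator norm at most $2\sqrt d$.*

**Lemma 2.5** (Maurey [21]) *Let $Z$ lie in the ball of radius $R$ about $0$. For every integer $q\ge1$, each point of $\operatorname{conv}Z$ is within $R/\sqrt q$ of an average of $q$ points of $Z$, with repetitions allowed.*

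**Lemma 2.6** *Let $\lambda\ge1$, $s>0$ and $\|x-w\|\le s/\sqrt\lambda$. Then every Borel set $D$ satisfies*
$$\mathbb P(x+s\xi\in D)\le21\,\mathbb P(w+s\xi\in D)+e^{-3\lambda}.$$

*Proof* Put $h=\|x-w\|/s$. Under the first law, the logarithm of the density ratio is distributed as $h\gamma+h^2/2$, with $\gamma$ standard normal. It exceeds $3$ only if $\gamma>2.5\sqrt\lambda$, which has probability at most $e^{-3\lambda}$. Finally, $e^3<21$. □

**Lemma 2.7** *If $\Omega$ lies in a ball of radius $R$, then $N_{\det}(\mathcal A,\Omega,\varepsilon)\le4R^2/\varepsilon^2+1$ for $\mathcal A=\mathcal C$ and for $\mathcal A=\mathcal P$.*

*Proof* Let $x^*$ be a minimizer, and suppose that $x_j\in\Omega$ is not an $\varepsilon$-solution. By (2.1), $Ax_j\ne0$. Put $u=Ax_j/\|Ax_j\|$. Since $f(x^*+\varepsilon u)<f(x_j)$, (2.1) gives $\langle u,x_j-x^*\rangle>\varepsilon$. Hence the step (1.2) lowers the squared distance to $x^*$ by more than $\varepsilon^2$. This can happen at most $4R^2/\varepsilon^2$ times in succession. Return the best iterate. □

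We now describe the feasible set.

**Example 2.8** Let $n$ be large and $d=\lceil n^{8/7}\rceil$. Assign a vector $\phi_v\in\mathbb R^d$ to each nonempty binary word $v$ of length at most $n$. A *leaf* is a word $\sigma$ of length $n$, and $\sigma|_t$ is its prefix of length $t$. A *segment* is a set $I=\{\sigma|_t:t_1<t\le t_2\}$, where $0\le t_1<t_2\le n$. Put

$$z_I=\sum_{v\in I}\phi_v,\qquad z_\sigma=\sum_{t=1}^n\phi_{\sigma|_t},\qquad\Omega_n=\operatorname{conv}\{z_\sigma:\sigma\in\{0,1\}^n\}.$$

The vectors are fixed once and for all by the next lemma.

**Lemma 2.9** *For all large $n$, the vectors $\phi_v$ can be chosen so that:*

*(i) $\|z_\sigma\|\le2\sqrt n$ for every leaf $\sigma$.*

*(ii) For any $d$ pairwise disjoint segments $I_1,\dots,I_d$ and any subspace $U$ of dimension at most $n$,*
$$\sum_{i=1}^d\frac{\|P_Uz_{I_i}\|^2}{|I_i|}\le16n.$$

*(iii) There are a set $G$ of at least $2^{n-1}$ leaves and, for each word $u$ of length less than $n$, an affine function $h_u$ with unit slope, such that $h_u(z_\sigma)\ge1/4$ if $\sigma\in G$ extends $u1$, and $h_u(z_\sigma)\le-1/4$ if $\sigma\in G$ extends $u0$.*

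*(iv) The projection of $\Omega_n$ onto the first $k=\lfloor n^2/d\rfloor$ coordinates contains $[-1/4,1/4]^k$.*

*Proof* Take the $\phi_v$ independent, each distributed as $\xi/\sqrt d$. We show that each property holds with probability tending to $1$.

(i) The vector $z_\sigma$ is distributed as $\sqrt{n/d}\,\xi$. By Lemma 2.4, the property fails with probability at most $2^ne^{-d/2}$.

(ii) Fix the segments. The matrix $M$ with columns $z_{I_i}/\sqrt{|I_i|}$ has independent centered Gaussian entries of variance $1/d$. The function $\Gamma(M)=\sup_{\dim U\le n}\|P_UM\|_F$ is 1-Lipschitz for the Frobenius norm, and $\Gamma(M)\le\sqrt n\|M\|$. Lemma 2.4 gives $\mathbb E\Gamma\le2\sqrt n$ and $\mathbb P(\Gamma>4\sqrt n)\le e^{-2nd}$. There are at most $n2^{n+1}\le e^n$ segments, so a union bound over at most $e^{nd}$ tuples applies.

(iii) Let $a_u$ be the unit vector along $\phi_{u1}-\phi_{u0}$, and let $z_u$ be the sum of $\phi_v$ over the nonempty prefixes $v$ of $u$. Put
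$$h_u(x)=\big\langle a_u,\;x-z_u-\tfrac12(\phi_{u0}+\phi_{u1})\big\rangle.$$
If $\sigma$ extends $u$, then $h_u(z_\sigma)$ equals $\pm\frac12\|\phi_{u1}-\phi_{u0}\|$, with the required sign, plus a centered Gaussian variable of variance at most $n/d$. The norm is less than $1$ with probability at most $e^{-cd}$. Thus a fixed leaf violates one of its $n$ inequalities with probability at most $n(e^{-cd}+2e^{-d/(32n)})$, which tends to $0$. Apply Markov's inequality to the fraction of such leaves.

(iv) Fix a unit vector $g\in\mathbb R^k\subset\mathbb R^d$. Walk from the root, always choosing the child $v$ with the larger value of $\langle g,\phi_v\rangle$. At the resulting leaf, $\sqrt d\langle g,z_\sigma\rangle$ is a sum of $n$ independent maxima of two standard normal variables. Each maximum has mean $1/\sqrt\pi>1/2$. By Lemma 2.4, $\langle g,z_\sigma\rangle\ge n/(2\sqrt d)$ except with probability $e^{-cn}$.

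The unit sphere of $\mathbb R^k$ has a $1/n$-net of size at most $(3n)^k=e^{o(n)}$. A union bound and (i) give $\max_\sigma\langle g,z_\sigma\rangle\ge n/(4\sqrt d)\ge\sqrt k/4$ for every unit $g\in\mathbb R^k$. The projection therefore contains the centered ball of radius $\sqrt k/4$, and hence the cube. □

## 3 Main results

We first work with an arbitrary compact convex set $\Omega$ in the ball of radius $R$ about $0$. For $0<\varepsilon\le R$, put

$$\lambda=\ln\frac{100R}{\varepsilon},\quad\delta=\frac{\varepsilon}{400\lambda},\quad s=\frac{\delta}{\sqrt d},\quad m=\big\lceil4\lambda(R/s)^{2/3}\big\rceil,\quad\alpha=\frac{2\lambda}m,\quad r=\frac{4R}{\sqrt m}.\tag{3.1}$$

These choices give

$$\alpha\le\tfrac12,\qquad\alpha r\le s/\sqrt\lambda,\qquad2Re^{-3\lambda}\le\delta.\tag{3.2}$$

Let $\mathcal C_0$ consist of the $f\in\mathcal C$ with $\min_\Omega f\le0<\max_\Omega f$. For each such $f$, fix $p_f\in\Omega$ with $f(p_f)\le0$. The basic task is to find $x\in\Omega$ with $f(x)\le\varepsilon$.

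We round calls and answers so that the finite minimax theorem can be applied later. Choose a finite set $W\subset H$ such that

$$\mathbb E\operatorname{dist}(x+s\xi,W)\le\alpha\delta/4,\qquad\forall x\in\Omega.\tag{3.3}$$

For $y\in H$, let $\bar y$ be a nearest point of $W$, with ties broken by a fixed order. One call at $\bar y$ gives the affine function $\tilde\ell(x)=f(\bar y)+\langle A\bar y,x-\bar y\rangle$, which satisfies

$$\tilde\ell\le f\ \text{ on }H,\qquad\tilde\ell(y)\ge f(y)-2\operatorname{dist}(y,W).\tag{3.4}$$

As $f$ ranges over $\mathcal C_0$, these affine functions form a bounded set. Hence there are a finite set $\mathcal L$ of affine functions, with slopes in the unit ball, and a rule that rounds each $\tilde\ell$ to some $\ell\in\mathcal L$ with

$$\tilde\ell-\delta/2\le\ell\le\tilde\ell\quad\text{on }\Omega.\tag{3.5}$$

Extend the rule arbitrarily to other answers. We call $\ell$ the *cut at $y$*, and write $Q_{f,x}$ for the law of the cut at $x+s\xi$. Every cut of $f\in\mathcal C_0$ satisfies $\ell(p_f)\le0$, and therefore $\ell\le2R$ on $\Omega$.

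**Algorithm 1** Given a batch size $b$ and a finitely supported prior distribution $\mu$ of the unknown $f\in\mathcal C_0$, set $x_0=c_0=\mathbb E\,p_f$. For $j=1,\dots,m$, compute

$$\begin{cases}w_j=(1-\alpha)x_{j-1}+\alpha c_{j-1},\\ B_j=(\ell_{j,1},\dots,\ell_{j,b}),\ \text{independent cuts with law }Q_{f,w_j},\\ c_j=\mathbb E[\,p_f\mid B_1,\dots,B_j\,].\end{cases}$$

If $\|c_j-c_{j-1}\|\le r$, *accept* the step and put $x_j=(1-\alpha)x_{j-1}+\alpha c_j$. Otherwise put $x_j=x_{j-1}$. Return $x_m$.

The points $x_j,w_j,c_j$ lie in $\Omega$. After an accepted step,
$$w_{j+1}=x_j+(1-\alpha)(x_j-x_{j-1}),$$
which is the inertial step (1.3) with a coefficient close to $1$. The prior is removed in Theorem 3.2.

Let $\mu_j$ be the conditional law of $f$ given $B_1,\dots,B_j$, and define

$$v_j(\rho)=\sum_{f'}\mu_j(f')\,Q_{f,w_j}\{\ell:\ell(p_{f'})>\rho\}.$$

This is the probability that a fresh cut is violated by more than $\rho$ at a target drawn from $\mu_j$. The next lemma bounds its sum over all batches by a single covering number.

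**Lemma 3.1** *For every $\rho>0$,*
$$b\sum_{j=1}^m\mathbb E\,v_j(\rho)\le\Lambda_{m,2b}(\Omega,\rho/2).$$

*Proof* For each $j$, use fresh randomness to draw $f_j'$ from $\mu_j$, and then a ghost batch $B_j'=(\ell'_{j,i})_{i\le b}$ from $Q_{f_j',w_j}^{\otimes b}$. The algorithm does not see these. Let $Z$ count the pairs $(j,i)$ with $\ell'_{j,i}(p_f)>\rho$. Given $B_1,\dots,B_j$, the functions $f$ and $f_j'$ are independent and have the same law. Exchanging them gives

$$\mathbb EZ=b\sum_j\mathbb E\,v_j(\rho).\tag{3.6}$$

Condition on the real and ghost batches with index less than $j$. The ghosts were generated from the real batches by independent randomness, so $f$ has conditional law $\mu_{j-1}$. Moreover, $(B_j,f_j')$ has the same conditional law as $(B_j,f)$. Hence $(B_j,B_j')$ has conditional law
$$\sum_{f'}\mu_{j-1}(f')\,Q_{f',w_j}^{\otimes2b},$$
which is invariant under exchanging any $\ell_{j,i}$ with $\ell'_{j,i}$.

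Order each pair $(\ell_{j,i},\ell'_{j,i})$ by an independent fair coin, and let $K_j$ be the resulting list of $2b$ functions. By the invariance, the coins of round $j$ remain independent and fair given $K_1,\dots,K_j$ and all earlier coins.

Take a smallest $\rho/2$-cover, and give each of its predictors the slopes in $K_1,K_2,\dots$ as batches. Adding the known intercepts turns its outputs into predicted values of the affine functions. Whenever exactly one predicted value in a pair exceeds $\rho/2$, let the predictor bet that this member is the ghost.

Let $Y$ equal $2^{\text{number of bets}}$ if all its bets are right, and $0$ otherwise. The bets of round $j$ depend only on $K_1,\dots,K_j$, so $\mathbb EY=1$ for each predictor.

For every outcome, some predictor is accurate for $x=p_f$. Real cuts satisfy $\ell_{j,i}(p_f)\le0$, so their predicted values are at most $\rho/2$. This predictor therefore never loses, and it bets on every pair counted by $Z$. Thus $2^Z$ is at most the sum of $Y$ over the cover. Jensen's inequality gives $\mathbb EZ\le\log_2\mathbb E\,2^Z\le\Lambda_{m,2b}(\Omega,\rho/2)$. Now use (3.6). □

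**Theorem 3.2** *Let $\Omega\subset\mathbb R^d$ be a compact convex set in the ball of radius $R$ about $0$. Let $0<\varepsilon\le R$, and take the parameters (3.1). If a positive integer $b$ satisfies*

$$\int_\delta^{2R}\Lambda_{m,2b}(\Omega,\rho/2)\,d\rho\le mb\,\delta,\tag{3.7}$$

*then $N_{\rm ran}(\mathcal C,\Omega,2\varepsilon)\le C\lambda^2mb$.*

*Proof* Put $F(x)=\mathbb E_\xi f(x+s\xi)$, so that $f\le F\le f+\delta$. The argument consists of four claims.

**Claim 1.** *At every accepted step,*
$$F(x_j)\le(1-\alpha)F(x_{j-1})+\alpha\Big(4\delta+21\int_\delta^{2R}v_j(\rho)\,d\rho\Big).$$

Fix $f$ and the history through step $j$. Let $\tilde\ell$ and $\ell$ be the affine function and the cut associated with $y=x_j+s\xi$. Since
$$y=(1-\alpha)(x_{j-1}+s\xi)+\alpha(c_j+s\xi),$$
(3.4) and (3.5) give
$$f(y)\le(1-\alpha)f(x_{j-1}+s\xi)+\alpha\big(\ell(c_j)+\delta/2+s\|\xi\|\big)+2\operatorname{dist}(y,W).$$
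Integrating over $\xi$ and using (3.3), we obtain

$$F(x_j)\le(1-\alpha)F(x_{j-1})+\alpha\big(\mathbb E_\xi\ell(c_j)+2\delta\big).\tag{3.8}$$

The cut is affine and is at most $2R$ on $\Omega$. Hence
$$\mathbb E_\xi\ell(c_j)=\sum_{f'}\mu_j(f')\,\mathbb E_\xi\ell(p_{f'})\le\delta+\sum_{f'}\mu_j(f')\int_\delta^{2R}Q_{f,x_j}\{\ell:\ell(p_{f'})>\rho\}\,d\rho.$$
Because the step is accepted, $\|x_j-w_j\|\le\alpha r$. By (3.2) and Lemma 2.6, the right side is at most $2\delta+21\int_\delta^{2R}v_j(\rho)\,d\rho$. Substituting in (3.8) proves the claim.

**Claim 2.** *If $f$ is drawn from $\mu$, then $f(x_m)\le0.9\varepsilon$ with probability at least $3/4$.*

The sequence $(c_j)$ is a martingale in $\Omega$, so $\mathbb E\sum_j\|c_j-c_{j-1}\|^2\le R^2$. The expected number of rejected steps is at most $R^2/r^2=m/16$. With probability at least $7/8$, at least $m/2$ steps are therefore accepted. On this event, Claim 1 and $F(x_0)\le3R$ give
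$$f(x_m)\le3Re^{-\lambda}+8\lambda\delta+X,\qquad X=21\alpha\sum_{j=1}^m\int_\delta^{2R}v_j(\rho)\,d\rho.$$
Lemma 3.1 and (3.7) give $\mathbb EX\le42\lambda\delta$. Thus $X\le336\lambda\delta$ with probability at least $7/8$. On both events,
$$f(x_m)\le0.03\varepsilon+344\lambda\delta=0.89\varepsilon.$$

**Claim 3.** *There is a single randomized method with $mb$ calls that, for every $f\in\mathcal C$ with $\min_\Omega f\le0$, returns $x\in\Omega$ with $f(x)\le\varepsilon$ with probability at least $3/4$.*

Fix a finite $0.1\varepsilon$-net contained in $\Omega$. Consider the decision trees that make $mb$ calls in $W$, branch on the rounded answers in $\mathcal L$, and return a point of the net. There are finitely many. Each $f\in\mathcal C_0$ determines a vector of zeros and ones that records which trees return a point with $f\le\varepsilon$. Only finitely many such vectors occur, so they form a finite matrix game.

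For fixed values of its Gaussian vectors, Algorithm 1 followed by rounding to the net is one of these trees. Here we define it arbitrarily on histories of probability zero. By Claim 2, every finitely supported prior therefore admits a tree that succeeds with probability at least $3/4$.

Von Neumann's minimax theorem now gives a distribution on trees that succeeds with probability at least $3/4$ on each $f\in\mathcal C_0$. If $\max_\Omega f\le0$, every output succeeds.

**Claim 4.** *The optimal value need not be known.*

Call any $x\in\Omega$, and put $[\tau_-,\tau_+]=[f(x)-2R,f(x)]$. At the midpoint $\tau$, run the method of Claim 3 independently $\lceil\lambda\rceil$ times on $f-\tau$, and evaluate $f$ at the outputs. If some value is at most $\tau+\varepsilon$, keep that point and set $\tau_+=\tau$. Otherwise set $\tau_-=\tau$.

We always hold a point with value at most $\tau_++\varepsilon$. Each bisection destroys the inequality $\tau_-\le\min_\Omega f$ with probability at most $4^{-\lambda}$. After at most $2\lambda$ bisections, $\tau_+-\tau_-\le\varepsilon$. The point held is then a $2\varepsilon$-solution with probability at least $1-2\lambda4^{-\lambda}\ge3/4$, and at most $C\lambda^2mb$ calls have been made. □

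To apply Theorem 3.2 to $\Omega_n$, we show that this set has small covers when there are few batches.

**Lemma 3.3** *If $mk\le n$, then for every $\rho>0$,*
$$\Lambda_{m,k}(\Omega_n,\rho)\le C\log n\left(\frac{\sqrt{nm}}{\rho}+\frac{n^2\log^2n}{d\rho^2}\right).$$

*Proof* **Step 1: a short list for each subspace.** Let $\dim U\le n$. Call a segment $I$ *heavy* for $U$ if $\|P_Uz_I\|^2>16n|I|/d$. Fix a maximal family of pairwise disjoint heavy segments. By Lemma 2.9(ii), it has fewer than $d$ members.

Let $T(U)$ consist of the words in these segments and all their nonempty prefixes. Then $|T(U)|\le dn$, and maximality gives

$$I\cap T(U)=\emptyset\implies\|P_Uz_I\|^2\le16n|I|/d.\tag{3.9}$$

Given an array, let $V_j$ be the span of its first $j$ batches, with $V_0=\{0\}$. For $i<j$, put $U_{i,j}=V_j\cap V_i^\perp$. Define
$$\Pi_j=P_{U_{j-1,j}},\qquad T_j=\bigcup_{0\le i<i'\le j}T(U_{i,i'}).$$
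The sets $T_j$ increase with $j$, are closed under taking nonempty prefixes, and have at most $m^2dn\le n^5$ elements. Both $\Pi_j$ and $T_j$ are determined by the first $j$ batches.

**Step 2: the unlisted part of a branch.** For a leaf $\sigma$, let $z_\sigma^j$ be the sum of $\phi_v$ over the prefixes $v$ of $\sigma$ that lie in $T_j$. Put $z_\sigma^{m+1}=z_\sigma$ and
$$u_\sigma=\sum_{j=1}^m\Pi_j(z_\sigma-z_\sigma^j)=\sum_{1\le j<l\le m+1}\Pi_j(z_\sigma^l-z_\sigma^{l-1}).$$

Bisect $\{1,\dots,m+1\}$ recursively, in $\lceil\log_2(m+1)\rceil$ levels. Each pair $j<l$ is separated by exactly one split. The pairs separated when $(i_0,i_2]$ is split into $(i_0,i_1]$ and $(i_1,i_2]$ contribute
$$P_{U_{i_0,i_1}}(z_\sigma^{i_2}-z_\sigma^{i_1}).$$
The difference here is either zero or $z_I$ for a segment $I$ disjoint from $T_{i_1}\supset T(U_{i_0,i_1})$. So (3.9) applies.

At a fixed level, the subspaces are mutually orthogonal and the segments have total length at most $n$. Each level thus contributes a vector of norm at most $4n/\sqrt d$. Hence
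$$\|u_\sigma\|\le r_0:=4n\lceil\log_2(m+1)\rceil/\sqrt d.$$
For $g\in V_j$ we have $g=\sum_{i\le j}\Pi_ig$, and $\Pi_ig=0$ for $i>j$. Therefore

$$\langle g,z_\sigma\rangle=\Big\langle g,\sum_{i\le j}\Pi_iz_\sigma^i\Big\rangle+\langle g,u_\sigma\rangle.\tag{3.10}$$

**Step 3: coding a point.** Let $x\in\Omega_n$ and let $q\ge1$ be an integer. By Lemma 2.5, $x$ is within $2\sqrt{n/q}$ of the average of some $z_{\sigma^1},\dots,z_{\sigma^q}$. Put
$$y_j=\frac1q\sum_{l=1}^q\sum_{i\le j}\Pi_iz_{\sigma^l}^i.$$
Averaging (3.10) gives a single vector $u$, independent of $j$, such that
$$\langle g,x\rangle=\langle g,y_j\rangle+\langle g,u\rangle\quad(g\in V_j),\qquad\|u\|\le r_1:=r_0+2\sqrt{n/q}.$$

The vector $z^j_{\sigma^l}$ is specified by the lexicographic position in $T_j$ of the longest listed prefix of $\sigma^l$, or by $0$ if there is none. Thus $qm$ integers between $0$ and $n^5$ enable a predictor to compute each $y_j$ as soon as batch $j$ arrives.

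The vector $u$ is handled by the perceptron argument [22]. Start with $\hat u=0$ and process the vectors $g$ of the array in order. While $|\langle g,u-\hat u\rangle|>\rho$, add $\rho\operatorname{sign}(\langle g,u-\hat u\rangle)\,g$ to $\hat u$. Then predict $\langle g,y_j+\hat u\rangle$, which is accurate to within $\rho$.

Each correction lowers $\|u-\hat u\|^2$ by at least $\rho^2$, so there are at most $r_1^2/\rho^2$ corrections. Each is specified by a position in the array and a sign.

The integers and the list of corrections determine a predictor that makes no further reference to $x$. Let it output $0$ whenever its code is invalid for the array. These predictors form a $\rho$-cover, and counting the codes gives
$$\Lambda_{m,k}(\Omega_n,\rho)\le C\log n\left(qm+\frac{n}{q\rho^2}+\frac{r_0^2}{\rho^2}\right).$$

For $\rho\le\sqrt{n/m}$, take $q=\lceil\sqrt{n/m}/\rho\rceil$. For larger $\rho$, use corrections alone, with $y_j=0$ and $u=x$. This gives the bound $C(n/\rho^2)\log n\le C(\sqrt{nm}/\rho)\log n$. □

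**Theorem 3.4** *For all large $n$, $N_{\rm ran}(\mathcal C,\Omega_n,1/20)\le Cn^{6/7}\log^7n$.*

*Proof* Take $R=2\sqrt n$ and $\varepsilon=1/40$ in (3.1). Then $\lambda$ and $1/\delta$ are of order $\log n$, and $m$ is of order $n^{5/7}\log^{5/3}n$. Let $b=\lceil C_1n^{6/7}(\log^5n)/m\rceil$, with $C_1$ a constant to be chosen. For large $n$ we have $2mb\le n$, so Lemma 3.3 gives
$$\int_\delta^{2R}\Lambda_{m,2b}(\Omega_n,\rho/2)\,d\rho\le C\sqrt{nm}\,\log^2n+C\frac{n^2}{d}\log^4n\le Cn^{6/7}\log^4n.$$
The constant here does not depend on $C_1$. Hence (3.7) holds when $C_1$ is large enough, and Theorem 3.2 applies. □

## 4 Comparisons with other methods

Since our results concern worst-case numbers of calls, we compare methods through lower bounds rather than experiments. Throughout this section $n$ is large, $\theta=1/(100n)$, and $G$ and $h_u$ come from Lemma 2.9(iii).

We begin with deterministic methods. The proof combines the resisting oracle of [2] with a count of leaves.

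**Theorem 4.1** *We have $N_{\det}(\mathcal C\cap\mathcal P,\Omega_n,1/10)>n/(5\log_2n)$. The hard potentials can be taken to have $100n$-Lipschitz gradients.*

*Proof* Consider a deterministic method with $N\le n/(5\log_2n)$ calls $w_1,\dots,w_N$, and denote its output by $w_{N+1}$. We construct orthonormal vectors $e_1,\dots,e_{N+1}$, choosing $e_t$ once $w_t$ is known, and finally a point $z\in\Omega_n$, such that

$$e_t\perp w_1,\dots,w_t,\qquad\langle e_t,z\rangle\ge1/8\qquad(t\le N+1).\tag{4.1}$$

We maintain a set $S\subset G$ and a subspace $E$ with an orthonormal basis. Each basis coordinate of $z_\sigma$ varies by at most $1/(4\sqrt n)$ over $\sigma\in S$. Initially $S=G$ and $E=\{0\}$.

By Lemma 2.9(i), adjoining a vector to $E$ preserves this property if we keep a suitable fraction, at least $1/(16n)$, of $S$. We shall always have $\dim E\le2(N+1)\le n$, so

$$\|P_E(z_\sigma-z_{\sigma'})\|\le1/4\qquad(\sigma,\sigma'\in S).\tag{4.2}$$

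In round $t$, first adjoin $w_t$ to $E$. Suppose that $|S|\ge2$. Walk from the root, always choosing a child with the largest number of descendants in $S$. The $n$ children not chosen account for $|S|-1$ leaves. Hence there is a word $u$ for which the sets $S_0,S_1\subset S$ of leaves extending $u0$ and $u1$ both have at least $|S|/(2n)$ elements.

Let $a$ be the projection of the slope of $h_u$ onto $E^\perp$. By Lemma 2.9(iii) and (4.2),
$$\langle a,z_\sigma-z_{\sigma'}\rangle\ge1/4\qquad(\sigma\in S_1,\ \sigma'\in S_0).$$
So either $\langle a,z_\sigma\rangle\ge1/8$ throughout $S_1$, or $\langle a,z_\sigma\rangle\le-1/8$ throughout $S_0$. Replace $S$ by the corresponding set, take $e_t=\pm a/\|a\|$ with the corresponding sign, and adjoin $e_t$ to $E$.

One round divides $|S|$ by at most $512n^3\le n^4$. Since $2^{n-1}n^{-4(N+1)}\ge2$, all rounds can be completed. Any surviving leaf gives a point $z$ satisfying (4.1), because $\|a\|\le1$ in every round.

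To define the answers, put $\psi_i(x)=-\langle e_i,x\rangle-i\theta$ and
$$f_t(x)=\max\Big\{\sum_{i=1}^tp_i\psi_i(x)-\frac\theta2\|p\|^2:\ p\ge0,\ \sum_{i=1}^tp_i=1\Big\}.$$
The maximizer $p(x)$ is the projection of $(\psi_i(x)/\theta)_{i\le t}$ onto the simplex. Thus $f_t$ is convex, and $\nabla f_t=-\sum_ip_i(x)e_i$ is bounded by $1$ and is $1/\theta$-Lipschitz.

Answer call $t$ using $f_t$, and put $f=f_{N+1}$. The maximizer for $f$ has the form $p_i=(\psi_i-\nu)_+/\theta$, and $p_t\le1$ forces $\nu\ge\psi_t-\theta$. By (4.1), $\psi_i(w_t)\le\psi_t(w_t)-\theta$ for $i>t$. Hence $p_i(w_t)=0$ for $i>t$, and all the answers agree with $f$.

Finally, $f(z)\le-1/8$, whereas $f(w_{N+1})\ge-(N+3/2)\theta\ge-1/100$. The error exceeds $1/10$. □

Next we show that randomization gives no polynomial gain on $\Omega_n$ for pseudoconvex potentials. Such a potential can answer every call with the first wrong turn in the tree, and thereby hide all later edges.

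**Theorem 4.2** *We have $N_{\rm ran}(\mathcal P,\Omega_n,1/10)\ge(n-2)/\log_2(n+1)$. The hard potentials can be taken twice continuously differentiable.*

*Proof* Each $x\in H$ determines a leaf $\pi(x)$: from $u$, move to $u1$ if $h_u(x)\ge0$, and to $u0$ otherwise. For $\sigma\in G$ and $t\le n$, put $\psi_t=(-1)^{\sigma_t}h_{\sigma|_{t-1}}$. Then $\psi_t(z_\sigma)\le-1/4$. If $\pi(x)$ first differs from $\sigma$ in position $t$, then $\psi_t(x)\ge0$.

Choose a smooth nondecreasing function $\beta:(-\infty,\theta)\to[0,\infty)$ that vanishes on $(-\infty,0]$ and tends to $\infty$ at $\theta$. Set $\beta=\infty$ on $[\theta,\infty)$, and define
$$\Phi(x,\tau)=\sum_{t=1}^n\big(\psi_t(x)-\tau-3t\theta-\beta(\tau+3t\theta)\big)_+^3.$$
Term $t$ vanishes in a neighborhood of every point with $\tau\ge-(3t-1)\theta$. Thus $\Phi$ is twice continuously differentiable, and it is convex in $x$.

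As $\tau$ increases, $\Phi(x,\tau)$ decreases from $\infty$ to $0$, with $\partial_\tau\Phi<0$ wherever $\Phi>0$. Also $\|\nabla_x\Phi\|\le-\partial_\tau\Phi$. The equation
$$\Phi(x,f_\sigma(x))=\theta^3$$
therefore defines a twice continuously differentiable function with $\|\nabla f_\sigma\|\le1$.

If $f_\sigma(y)<f_\sigma(x)=\tau$, then $\Phi(y,\tau)<\Phi(x,\tau)$. Convexity gives $\langle\nabla_x\Phi(x,\tau),y-x\rangle<0$. Since $\nabla f_\sigma(x)$ is a positive multiple of $\nabla_x\Phi(x,\tau)$, we have $f_\sigma\in\mathcal P$. Moreover, $\Phi(z_\sigma,-1/4)=0$, so $f_\sigma(z_\sigma)<-1/4$.

Suppose that $\pi(x)$ first differs from $\sigma$ in position $t$. At $\tau=-(3t+1)\theta$, term $t$ is at least $\theta^3$. Hence
$$f_\sigma(x)\ge-(3t+1)\theta\ge-1/25,$$
and $x$ is not a $1/10$-solution. All later terms vanish for $\tau\ge-(3t+2)\theta$. So $f_\sigma(x)$ and $\nabla f_\sigma(x)$ depend only on $x$ and $\sigma|_t$, and $\sigma|_t$ is determined by $\pi(x)$ and $t$.

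It follows that each call has at most $n+1$ possible answers as $\sigma$ ranges over $G$. Each output succeeds for at most one $\sigma$. A deterministic method with $N$ calls therefore succeeds for at most $(n+1)^N$ leaves. Averaging over the random choices of a randomized method gives $(n+1)^N\ge\frac34|G|\ge2^{n-2}$. □

The exponent in Theorem 3.4 is also best possible on $\Omega_n$. This is the standard lower bound from a shattered cube; compare [23].

**Proposition 4.3** *We have $N_{\rm ran}(\mathcal C,\Omega_n,1/10)\ge cn^{6/7}/\log n$.*

*Proof* Let $k=\lfloor n^2/d\rfloor$. For $\kappa\in\{-1,1\}^k$, take $f_\kappa(x)=\max_{i\le k}(-\kappa_ix_i)$, with the subgradient given by the least maximizing index. That index and its sign determine the answer, so a call has at most $2k$ possible answers.

By Lemma 2.9(iv), $\min_{\Omega_n}f_\kappa\le-1/4$. Every $1/10$-solution thus has $f_\kappa<0$, and so determines $\kappa$. The counting argument in Theorem 4.2 gives $(2k)^N\ge\frac342^k$. □

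*Proof of Theorem 1.1* Put $n=\lfloor(20\varepsilon)^{-2}\rfloor$ and $\Omega=10\varepsilon\,\Omega_n$. By Lemma 2.9(i), $\Omega$ lies in the unit ball. The rescaling $f\mapsto10\varepsilon f(\cdot/(10\varepsilon))$ preserves both classes, and it turns accuracy $1/10$ on $\Omega_n$ into accuracy $\varepsilon$ on $\Omega$.

Part (a) follows from Theorem 3.4 and Proposition 4.3. Part (b) follows from Lemma 2.7 and Theorems 4.1 and 4.2. □

**Remark 4.4** The separation does not rely on infeasible calls. Let $\Omega_n'$ be the closed $1/40$-neighborhood of $\Omega_n$. With the parameters of Theorem 3.4, Lemma 2.4 gives $\mathbb E(s\|\xi\|-1/40)_+\le e^{-d}$, which is much smaller than $\alpha\delta$. We may therefore choose $W\subset\Omega_n'$ in (3.3).

The method then calls only points of $\Omega_n'$, and its error on $\Omega_n'$ is at most $3/40$. The proofs of the lower bounds allow arbitrary outputs in $H$, so they also apply to $\Omega_n'$.

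**Remark 4.5** By induction on $n$, a set of leaves whose branches contain no subdivided complete binary tree of depth $D+1$ has at most $\sum_{i\le D}\binom ni$ elements. Hence the branches of $G$ contain such a tree of depth at least $(n-1)/2$.

By Lemma 2.9(iii), the sequential fat-shattering dimension of $\Omega_n$ in the sense of [8], with unit slopes and scale $1/2$, is therefore at least $(n-1)/2$. Theorem 3.4 shows that this dimension can exceed the randomized complexity by a polynomial factor.

## 5 Conclusion

We have constructed polytopes on which a randomized inertial method solves variational inequalities with a 1-Lipschitz convex potential using polynomially fewer value-and-gradient calls than any deterministic method. On these polytopes, convex and pseudoconvex potentials have the same deterministic complexity up to a logarithm, but their randomized complexities have different exponents.

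Three questions remain open here. We do not know whether the saving can be obtained with polynomial arithmetic cost, whether it extends to monotone operators without a potential, or whether other feasible sets give a larger separation.
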